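# Limits of near-optimal allocation under risk: Hardness of approximation and small switching costs in risk-averse bandits

Claude

*Autonomous unpublished manuscript*

**Keywords:** Multiarmed bandit problem; Dynamic coherent risk measures; Switching penalties; Hardness of approximation

## Abstract

We study the discounted Markovian multiarmed bandit problem under a nested risk measure, with rewards in $[0,1]$ and with the arms and the discount factor given as input. Fix any law-invariant coherent one-step risk measure other than the expectation and the worst case. If it is efficiently computable on two-point distributions, we prove that there is a constant $\varepsilon>0$ such that approximating the optimal value within relative error $\varepsilon$ is PSPACE-hard. Under the same assumptions, no polynomial-time policy is always within $\varepsilon$ of optimal unless PSPACE = BPP. Both statements hold for every fixed switching cost. This includes zero, where the risk-neutral problem is solved exactly by the Gittins index.

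We also prove a result that needs no computational assumption. On suitable two-armed instances, a switching cost that is an arbitrarily small fraction of the optimal value destroys a fixed fraction of that value. This cannot happen under risk neutrality. Our constants are very small, but for the first-order mean-semideviation they are the same at every positive level of risk aversion.

## 1. Introduction

The multiarmed bandit (MAB) problem is one of the few stochastic control problems that can be solved efficiently despite an exponentially large state space. A risk-neutral decision-maker needs only one index for each state of each arm (Gittins, 1979). Switching penalties and risk aversion each invalidate this solution.

Malekipirbazari (2025) combines the two features in a model based on dynamic coherent risk measures and proposes the risk-averse switching index (RASI). The resulting policy is nearly optimal on small random instances, and the paper calls for algorithms that do better still. It is natural to hope that more computation would remove the remaining loss, and that small switching costs could be treated as a minor correction. We show that both hopes fail in the worst case.

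### 1.1. Motivating examples

**Staged development.** A firm tests several products before allocating production time to them. A test may reveal a short, lucrative market or a long, modest one. Which result is the unfavorable one depends on what the other products offer. A risk-averse firm puts extra weight on unfavorable results, so it cannot assess one test separately from the others. The order of the tests matters even when they are free and quick.

**Estimated transition probabilities.** A planner knows each transition probability only up to a narrow interval and guards against the worst case in every period. Our results for the mean-semideviation cover this model, for intervals of arbitrarily small fixed width.

### 1.2. Related work

#### 1.2.1. MAB problem with switching penalties

Banks and Sundaram (1994) show that no index is optimal under switching costs. Asawa and Teneketzis (1996) introduce a switching index that partly characterizes optimal play, and Niño-Mora (2008) accelerates its computation. Guha and Munagala (2009) give constant-factor approximations for budgeted problems with metric switching costs. All these works are risk-neutral.

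#### 1.2.2. Risk-averse MAB problem

Building on Ruszczyński (2010), Malekipirbazari and Çavuş (2021, 2024) develop index heuristics for nested coherent risk measures. Kim and Lim (2016) and Caro and Das Gupta (2022) study robust bandits, where the natural indices are suboptimal. Index theorems are available under a weaker notion of optimality (Cohen & Treetanthiploet, 2022), or when uncertainty is evaluated separately within each arm (Chen & Urgun, 2026). The failure of indices leaves open whether some other efficient method can come arbitrarily close to the optimum.

#### 1.2.3. Complexity of sequential decisions

Papadimitriou and Tsitsiklis (1999) prove PSPACE-hardness for restless bandits. In our model, arms that are not played stay frozen. The closest work in method is Papadimitriou et al. (2021), who prove that online stochastic matching is PSPACE-hard to approximate. Like them, we start from a gap version of a satisfiability game, in our case that of Condon et al. (1995), and use rare events to make the objective almost additive.

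Our additional difficulty is that arms have no explicit connections. They only compete for time. We make them interact through an equality test based on residues modulo primes (see Karp & Rabin, 1987). Repeatedly shortening such fingerprints is an idea from interactive authentication (Gemmell & Naor, 1993; Naor et al., 2006). Our version must work under any interleaving of the arms, and with adversarially biased randomness of the kind studied by Santha and Vazirani (1986).

### 1.3. Our contributions

The following results concern a fixed law-invariant coherent risk measure other than the expectation and the worst case. The first two also require that it be efficiently computable on two-point distributions.

1. **Hardness of approximation.** Estimating the optimal value within a fixed constant is PSPACE-hard, even without switching costs and with a polynomially bounded effective horizon (Theorem 2).
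2. **No efficient near-optimal policy.** A polynomial-time policy that is always within that constant of optimal would imply PSPACE = BPP (Theorem 3).
3. **Fixed losses from small switching costs.** Over two-armed instances, the largest loss caused by a switching cost does not tend to zero as the cost becomes a vanishing fraction of the total value (Theorem 1). Under risk neutrality it does (Proposition 1).

These are worst-case results on constructed instances, and the constants are far too small to be numerical predictions. They do not contradict the experiments on RASI.

### 1.4. Outline of paper

Section 2 formulates the problem. Section 3 builds arms whose joint value tests whether two labels are equal. Section 4 applies the test to switching costs, and Section 5 proves the hardness results. Section 6 concludes.

## 2. Problem formulation

### 2.1. Problem description

We use the model of Malekipirbazari (2025), with rewards in place of non-positive costs.

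(i) There are $K$ arms. Each is an explicitly listed finite Markov chain with an initial state, rational transition probabilities, and rational transition rewards in $[0,1]$.

(ii) In period $t$ one arm $i_t$ is played. It makes a transition and earns a reward $r_t$. The other arms do not move.

(iii) Each entry into arm $i$ costs $s^i\ge0$. The first play counts as an entry.

(iv) The discount factor is $\beta=1-1/H$, where the integer $H\ge2$ is written in unary.

(v) A policy $\Pi$ selects the next arm as a deterministic function of the history.

### 2.2. Preliminaries on dynamic coherent risk measures

The one-step risk measure $\rho$ is defined on random costs with finitely many values and rational probabilities. We assume that it is *law-invariant*, so that it depends only on the distribution. We also assume that it is *coherent*: convex, monotone, translation invariant and positively homogeneous (Artzner et al., 1999). On each finite probability space, coherence gives

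$$\rho(Z)=\max_{q\in\mathcal A}\mathbb E_q[Z] \tag{1}$$

for a unique compact convex set $\mathcal A$ of probability vectors, called the risk envelope.

Let $g(p)$ be the risk of a cost that equals one with probability $p$ and zero otherwise.

**Definition 1.** The measure $\rho$ is *intermediate* if it is neither the expectation nor the maximum over the support. For an integer $N\ge2$ and a rational $\theta$, it is *of class $(N,\theta)$* if

$$1/N<g(1/N)\le\theta<1.$$

It is *efficiently computable* if $g(p)$ can be found within $\zeta$ in time polynomial in $1/\zeta$ and the length of $p$.

**Example 1.** The mean-semideviation $\rho(Z)=\mathbb EZ+\kappa\,\mathbb E(Z-\mathbb EZ)_+$ has $g(p)=p+\kappa p(1-p)$. It is of class $(2,3/4)$ for every $\kappa\in(0,1]$. Average value-at-risk with tail probability $\tau\in(0,1)$ has $g(p)=\min\{1,p/\tau\}$ and is also intermediate. Both are efficiently computable when their parameters are rational.

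**Lemma 1.**

(a) *Every intermediate measure is of some class $(N,\theta)$.*

(b) *Let $\rho$ be efficiently computable and of class $(N,\theta)$. Given rationals $0<\zeta<\alpha\le1-\theta$, one can find a rational $p\in(0,1)$ with $|1-g(p)-\alpha|\le\zeta$, in time polynomial in $1/\zeta$ and the input length.*

**Proof.** (a) Take one variable on which $\rho$ differs from the expectation and one on which it differs from the maximum. Let $N$ be a common denominator of their probabilities, so that both can be realized on the uniform $N$-point space. The envelope $\mathcal A_N$ of this space is invariant under permutations, and $g(1/N)=\max_{q\in\mathcal A_N}q_1$.

If $g(1/N)\le1/N$, then $\mathcal A_N$ contains only the uniform vector. If $g(1/N)=1$, then it contains every unit vector. Each case contradicts the choice of $N$.

(b) Let $1/N\le p=i/R\le p'=i'/R\le1$. On the uniform $R$-point space, arrange $i'$ points in a cycle. The indicator of these points is $1/i$ times the sum of the indicators of the $i'$ cyclic intervals of length $i$. Subadditivity and homogeneity give $g(p')\le(p'/p)g(p)$. Hence

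$$0\le g(p')-g(p)\le N(p'-p).$$

On a grid of mesh at most $\zeta/(4N)$ from $1/N$ to $1$, the function $1-g$ therefore falls from at least $1-\theta$ to zero in steps of at most $\zeta/4$. Evaluate it within $\zeta/4$ on the grid, and take the point whose estimate is closest to $\alpha$. □

### 2.3. Formulation as a game against nature

Let $Z_{t+1}$ be the switching cost paid in period $t$ minus $r_t$, and let $\rho_t$ denote $\rho$ applied conditionally on the history at period $t$. The normalized value of a policy and the optimal value are

$$J(\Pi)=-(1-\beta)\lim_{T\to\infty}\rho_1\Big(Z_2+\rho_2\big(\beta Z_3+\dots+\rho_T(\beta^{T-1}Z_{T+1})\big)\Big),\qquad V=\sup_\Pi J(\Pi).$$

In particular, $V\le1$. Backward induction with (1), together with the uniform bound on discounted tails, gives

$$J(\Pi)=\inf_\nu\ \mathbb E^{\Pi,\nu}\Big[-(1-\beta)\sum_{t\ge1}\beta^{t-1}Z_{t+1}\Big]. \tag{2}$$

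Here $\nu$ ranges over the strategies of an opponent called *nature*. Nature sees the history and the arm being played, and chooses the transition law from the envelope of that transition. We work with (2) throughout. All total rewards below are discounted and multiplied by $1-\beta$.

## 3. Comparing two arms through their rewards

Fix a measure of class $(N,\theta)$ and a tolerance $\eta\in(0,1/2)$. We construct pairs of arms whose joint value reveals whether they carry the same label. The essential point is that the size of this effect does not shrink as the number of possible labels grows.

### 3.1. Tokens and choices

A *roll* is a zero-reward transition with $N$ equally likely outcomes, called faces. The next state records the face. Nature cannot give any face probability above $\theta$. It can use the uniform law, by symmetry and convexity of $\mathcal A_N$. It can also give face 1 probability $g(1/N)>1/N$.

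A *token* of length $k$ is a word produced by $k$ rolls and stored in the arm's state. If a set $\Omega$ of words is determined before the first roll, then under every strategy of nature

$$\mathbb P(\text{token}\in\Omega\mid\text{past})\le|\Omega|\,\theta^k. \tag{3}$$

A *choice* from a finite set is a binary tree whose leaves are the elements of the set. Fix a rational $\bar p$ strictly between $1/N$ and $g(1/N)$. At each internal node the arm makes $M$ rolls, and it moves to the right child exactly when face 1 appears more than $\bar pM$ times. The number of states is polynomial in $M$ and the size of the set.

We say that nature *selects* an element if it fixes that element as its target at the first roll of the choice, and then uses at each node whichever of the two laws above favors the target. A *slip* is a move to the wrong child. By Hoeffding's inequality, each node slips with probability at most $\exp(-c_\rho M)$, where $c_\rho>0$ depends only on $\rho$ and $\bar p$.

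Thus nature can control choices almost perfectly, but it cannot control long tokens. Neither fact depends on how the arms are interleaved.

### 3.2. The comparison chain

Each arm belongs to side 0 or side 1. A label of length $b$ is an integer $\lambda\in[0,2^b)$. For $b\ge2$, let $k$ be the least integer with $\theta^k\le b^{-2}$. Identify the tokens of length $k$ with the first $N^k$ primes.

In one *round*, an arm on side $i$ with label $\lambda$ first draws a token $\omega$. It then makes a choice among the following new labels:

- **lead:** $(i,\ \omega,\ \lambda\bmod\omega)$;
- **follow:** $(1-i,\ \omega',\ \lambda\bmod\omega')$, for any $\omega'$ among the $N^k$ primes.

These primes are at most $2N^{2k}$. The triples can therefore be encoded injectively, in the same way on both sides, as labels of length $f(b)=O(\log b)$.

Fix an integer $b_0\ge4/\eta$ such that $f(b)\le b/2$ for all $b>b_0$. The *comparison chain* repeats rounds until the length is at most $b_0$. We number the possible final labels $1,\dots,d$, where $d=2^{b_0}$. The constant $d$ depends only on $(N,\theta,\eta)$. For initial length $b$, the number of states is polynomial in $2^b$ and $M$.

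**Lemma 2.** *Consider two comparison chains on opposite sides, with the same initial length.*

(a) *Suppose that the initial labels agree. Let nature select "lead" for whichever arm first begins the choice of a round, and let it select "follow" with the leader's prime for the other arm. Under any interleaving, if there is no slip and both chains are completed, the final labels agree.*

(b) *Suppose that the initial labels differ and are fixed before either chain begins. Let the decision-maker complete each round in both arms before starting the next. Against every strategy of nature, the final labels differ with probability at least $1-\eta$.*

**Proof.** (a) If both arms enter a round with label $\lambda$, both leave it with the leader's side, the leader's prime, and the residue of $\lambda$. The claim follows by induction.

(b) Suppose that a round begins with labels $\lambda\ne\lambda'$ of length $b$. If the new labels agree, their first coordinates agree, so exactly one arm led. The common prime is that arm's token, and it divides $\lambda-\lambda'$.

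Fewer than $b$ primes divide this difference, and they are determined before either token is drawn. By (3), the new labels agree with probability at most $2b\theta^k\le2/b$. The lengths at which rounds occur exceed $b_0$ and at least halve each time. The total error probability is therefore at most $4/b_0\le\eta$. □

The rule in (a) uses no information about an arm that has not yet reached the current round. This will allow one arm to lead before its partner is known.

### 3.3. Reward streams

Set $L=3d+2$ and $\delta=1/(3L^3)$. A *stream* is a deterministic, nonincreasing sequence of rewards in $\{0,1/L,\dots,1\}$, realized by a path that ends in an absorbing state. Let $T(\ell)\le\infty$ be the number of its rewards that are at least $\ell/L$. Its *profile* is $F(\ell)=\beta^{T(\ell)}$, for $\ell=1,\dots,L$.

Write each reward as $r=L^{-1}\sum_\ell\mathbb 1\{r\ge\ell/L\}$. Given a collection $\mathcal F$ of streams, the number of periods that pay at least $\ell/L$ is at most the sum of their $T(\ell)$. Every schedule therefore earns at most

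$$G(\mathcal F)=1-\frac1L\sum_{\ell=1}^L\ \prod_{F\in\mathcal F}F(\ell). \tag{4}$$

Merging the streams in decreasing order of reward attains this bound. For two streams, the merge needs at most $2L$ entries.

For $u\in\{1,\dots,d\}$, let $\psi_u$ take the values $1,-2,1$ at $\ell=3u-1,\,3u,\,3u+1$, and zero elsewhere. For final labels $u,v$, a flag $e\in\{0,1\}$ and a bonus $c\in\{0,1,2\}$, define the following profiles.

| | $\ell=1$ | $2\le\ell\le L-1$ | $\ell=L$ |
|---|---|---|---|
| $F^0_{u,e}(\ell)$ | $(1-e)/L$ | $\ell/L+\psi_u(\ell)/(3L)$ | $1$ |
| $F^1_{v,c}(\ell)$ | $0$ | $\ell/L+\psi_v(\ell)/(3L)$ | $1-c/(3L^2)$ |

Each row is nondecreasing and lies in $[0,1]$. To obtain an actual stream, round each nonzero entry down to a power of $\beta$. Nonzero entries are at least $1/L$, so the stream needs $O(H\log L)$ states. A zero entry at $\ell=1$ means that the absorbing state pays $1/L$.

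All our arms consist of an acyclic zero-reward *preparation*, followed by one of these streams or by an absorbing state with zero reward. Let $D$ be the sum, over the arms, of the lengths of their longest preparation paths.

**Lemma 3.** *Put $G_0=(L-1)/(2L)$ and $\Delta=(L^2-1)/(6L^2)+\delta$. The unrounded profiles satisfy*

$$G(F^0_{u,e})=G_0+e/L^2,\qquad G(F^0_{u,e},F^1_{v,c})=G_0+\Delta+\delta\big(c+2\cdot\mathbb 1\{u\ne v\}\big). \tag{5}$$

*Let $\mathcal F$ be either of these collections, and let $H\ge(1+s)(D+2L)/\xi$ for some $s\ge0$ and $\xi>0$.*

(a) *If every stream reached on a play belongs to $\mathcal F$, the reward before switching costs is at most $G(\mathcal F)+\xi$.*

(b) *If switching costs are at most $s$, a play that makes only preparation steps and then merges the streams of $\mathcal F$ earns at least $G(\mathcal F)-\xi$, net of switching costs.*

**Proof.** Each $\psi_u$ is orthogonal to constant and linear functions of $\ell$, and $\sum_\ell\psi_u(\ell)\psi_v(\ell)=6\cdot\mathbb 1\{u=v\}$. This gives the first identity, and also

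$$G(F^0_{u,e},F^1_{v,c})=1-\frac1{L^3}\sum_{\ell=2}^L\ell^2-2\delta\,\mathbb 1\{u=v\}+\delta c,$$

which simplifies to the second.

Rounding lowers each entry by at most $1/H$. It therefore raises (4) by an amount between $0$ and $2/H$, which proves (a). In (b), the preparation delays the merge by at most $D$ periods and so loses at most $D/H$. There are at most $D+2L$ entries, each with normalized cost at most $s/H$. □

Since $L\ge5$, we have $G_0\ge2/5$, $L^{-2}\le\Delta$ and $\Delta+2\delta\le1$.

## 4. The effect of small switching costs

Let $V_\sigma$ be the optimal value when every entry costs $\sigma H$. Thus $\sigma$ is the switching cost as a fraction of the largest possible total discounted reward.

### 4.1. The risk-neutral benchmark

**Proposition 1.** *If $\rho$ is the expectation, every instance with $K$ arms satisfies $V_0-V_\sigma\le2\sqrt{K\sigma}+K\sigma$.*

**Proof.** Express Gittins indices as reward rates in $[0,1]$. The prevailing charge of an arm is the running minimum of its index. Weber (1992) shows that expected discounted reward is at most expected discounted prevailing charge. Equality holds for a policy that never leaves an arm whose index exceeds its prevailing charge.

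Fix an integer $R\ge1$. For $\ell=R-1,\dots,0$, visit the arms in turn, and play each for as long as its index is at least $\ell/R$. This policy leaves an arm only at a new minimum of its index, so equality holds.

Round all charges down to $\{0,1/R,\dots,(R-1)/R\}$. The policy collects the rounded charges in nonincreasing order, which maximizes their discounted sum on every path. It thus loses at most $1/R$ before switching costs, and it makes at most $KR$ entries. Take $R=\lceil(K\sigma)^{-1/2}\rceil$. □

### 4.2. The risk-averse case

**Theorem 1.** *Let $\rho$ be of class $(N,\theta)$. There is $\delta>0$, depending only on $(N,\theta)$, such that for every $\sigma>0$ some two-armed instance satisfies $V_0\ge2/5$ and $V_0-V_\sigma\ge\delta$.*

**Proof.** Use Section 3 with $\eta=1/4$, and put $\zeta=1/24$, $\xi=\delta/8$ and $I=\lceil4\delta/\sigma\rceil$. Arm 0 is a comparison chain on side 0 followed by $F^0_{u,0}$. Arm 1 is a comparison chain on side 1 followed by $F^1_{v,0}$. Let $x_\lambda$ and $y_\lambda$ be their initial states for label $\lambda$. We first find two different labels that cannot be distinguished with few switches.

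*Step 1: a game with few sessions.* For chain states $x$ and $y$, let $W_0(x,y)=1$ if both chains are complete and their final labels differ. Otherwise let $W_0(x,y)=0$. Define an optimal stopping operator on matrices by

$$(S_0W)(x,y)=\max\Big\{W(x,y),\ \min_q\mathbb E_q\big[(S_0W)(x',y)\big]\Big\},$$

where $q$ ranges over nature's laws for the successor $x'$ of $x$. If the chain is complete at $x$, put $(S_0W)(x,y)=W(x,y)$. Define $S_1$ in the same way for arm 1.

Then $W_I=(S_0S_1)^IW_0$ is the largest probability of finishing with different labels that the decision-maker can guarantee using $2I$ alternating, possibly empty, sessions.

*Step 2: counting rows.* The matrix $W_0$ has at most $d+1$ distinct rows and at most $d+1$ distinct columns. The operator $S_0$ applies the same map to each column, preserves the range $[0,1]$, and is nonexpansive in the supremum norm.

If a matrix has at most $B$ distinct columns, so does its image under $S_0$. After rounding the entries to multiples of $1/R$, the image also has at most $(R+1)^B$ distinct rows. The symmetric statement holds for $S_1$.

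Apply this argument $2I$ times with $R=\lceil2I/\zeta\rceil$. It shows that $W_I$ is within $\zeta$ of a matrix whose number of distinct rows is bounded in terms of $d$ and $I$ alone. (A similar iterated count appears in Linial, 1992.)

Choose the initial length $b$ so that $2^b$ exceeds this bound. Then choose $M$ so that the total probability of a slip is at most $\zeta$. By the pigeonhole principle, there are labels $\lambda\ne\lambda'$ whose rows in $W_I$ differ by at most $2\zeta$. Lemma 2(a) gives $W_I(x_\lambda,y_\lambda)\le\zeta$. Hence

$$W_I(x_{\lambda'},y_\lambda)\le3\zeta. \tag{6}$$

Start the arms at $x_{\lambda'}$ and $y_\lambda$, and take $H\ge(D+2L)/\xi$.

*Step 3: comparing values.* Without switching costs, Lemmas 2(b) and 3(b) give

$$V_0\ge G_0+\Delta+\tfrac32\delta-\xi.$$

Now charge $\sigma H$ per entry and fix a policy. Delete the stream steps from a play, and divide the remaining steps into maximal blocks on the same arm. By (6), nature can ensure that the following event has probability at most $3\zeta$: there are at most $I$ blocks, and both chains finish with different labels.

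If there are more than $I$ blocks, at least $I$ of them begin before either chain is complete. Their entries occur in the first $D$ periods. Since $\beta^D\ge1/2$, these entries cost at least $I\sigma/2\ge2\delta$, which cancels any gain from different labels.

A play that does not reach both streams is covered by Lemma 3(a) with a pair of equal labels. Altogether,

$$V_\sigma\le G_0+\Delta+6\delta\zeta+\xi.$$

Therefore $V_0-V_\sigma\ge\tfrac32\delta-\tfrac14\delta-\tfrac14\delta=\delta$. □

The instance depends on $\sigma$. For a fixed instance, $V_\sigma$ is continuous in $\sigma$, so what risk aversion destroys is the uniform bound of Proposition 1.

The theorem also shows that no fixed number of switches is enough for near-optimality. Taking $\sigma=\delta/(2k)$ gives a two-armed instance in which, with free switching, every policy limited to $k$ entries loses at least $\delta/2$.

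## 5. Non-existence of efficient near-optimal policies

Throughout this section, $\rho$ is an efficiently computable measure of class $(N,\theta)$. We fix a rational $s\ge0$ and consider instances in which every switching cost equals $s$.

**Theorem 2.** *There is $\varepsilon>0$, depending only on $(N,\theta)$, such that computing $V$ within additive error $\varepsilon$ is PSPACE-hard. This holds on instances with $1/3\le V\le1$, so it also holds for relative error $\varepsilon$.*

**Theorem 3.** *Suppose that a deterministic polynomial-time algorithm, given an instance and a history, returns the next arm. If the resulting policy satisfies $J(\Pi)\ge V-\varepsilon$ on every instance, with $\varepsilon$ the constant constructed for Theorem 2, then PSPACE = BPP.*

By Lemma 1(a), these theorems cover every efficiently computable intermediate measure.

Let $\Phi$ be a quantified Boolean formula with variables $z_1,\dots,z_n$, in quantifier order, and $m$ clauses. Let $\mathrm{sat}(z)$ be the number of clauses satisfied by $z$. Let $\mathrm{val}(\Phi)$ be the value of the game in which the existential player maximizes $\mathrm{sat}(z)$ and the universal player minimizes it. We use the MAX Q3SAT form of the characterization of PSPACE by probabilistically checkable debates.

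**Fact (Condon et al., 1995).** *There is a rational $\gamma\in(0,1)$ with the following property. Every language in PSPACE has a polynomial-time reduction to quantified formulas with at most three literals per clause, under which members have $\mathrm{val}(\Phi)=m$ and non-members have $\mathrm{val}(\Phi)\le(1-\gamma)m$.*

For the proof of Theorem 3 we allow four literals per clause. We assume that every variable occurs in some clause.

### 5.1. A timing game

A bandit player cannot set a variable directly and can only decide when to play an arm. We therefore first translate $\Phi$ into a game of timing.

The game has stages $0,\dots,n+1$, with $z_0=z_{n+1}=0$. Nature announces $z_t$ at the start of each stage $t\in\{1,\dots,n\}$. At each stage, the decision-maker may *cash* any items not cashed before. Item $j$ pays $w_j\phi_j(t,z_t)$ if cashed at stage $t$.

Let $o_t$ be the number of clauses containing variable $t$. The items are listed below, and all unspecified values of $\phi_j$ are zero.

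- Each clause has an item of weight 1, with $\phi_j(t,z)=1$ if setting $z_t=z$ makes one of its literals true.
- Each existential variable $t$ has a *request* item of weight $o_t$, with $\phi_j(t-1,\cdot)=1$ and $\phi_j(t,1)=2$.
- Each existential variable $t$ has a *balance* item of weight $o_t$, with $\phi_j(t,0)=1$.

Let $w_\exists$ be the sum of $o_t$ over the existential variables. Then $w_\exists\le4m$ and $\sum_jw_j\le9m$. Call nature *obedient* if it sets each existential $z_t$ to one exactly when its request item was cashed before stage $t$.

**Lemma 4.**

(a) *The decision-maker has a strategy that cashes all items by stage $n$ and always earns at least $w_\exists+\mathrm{val}(\Phi)$.*

(b) *If nature is obedient, every play earns at most $w_\exists+\mathrm{sat}(z)$.*

**Proof.** (a) The decision-maker maintains an intended assignment $z'$. It copies nature's universal variables and sets the existential ones by an optimal strategy for $\Phi$.

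For an existential variable $t$, cash the request item at stage $t-1$ if $z'_t=1$, and at stage $t$ otherwise. Cash the balance item at stage $t$. In each case, the two items together pay $o_t$ if $z_t=z'_t$, and $2o_t$ if $z_t\ne z'_t$.

Cash each clause item as soon as its clause is satisfied, or at stage $n$ if that never happens. The total payment is

$$w_\exists+\sum_{t:\,z_t\ne z'_t}o_t+\mathrm{sat}(z)\ \ge\ w_\exists+\mathrm{sat}(z')\ \ge\ w_\exists+\mathrm{val}(\Phi).$$

(b) If the request item is cashed before stage $t$, it pays at most $o_t$. Then $z_t=1$, so the balance item pays nothing. Otherwise $z_t=0$, the request item pays nothing, and the balance item pays at most $o_t$. A clause item pays only if its clause is satisfied. □

### 5.2. The bandit instance

Use Section 3 with $\eta=\gamma/1000$, which determines $L$ and $\delta$. Put

$$a=\min\{1-\theta,\ \gamma\delta/10^4\},\qquad\varepsilon=\gamma\delta a/100,\qquad\xi=\varepsilon/3.$$

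By Lemma 1(b), applied with tolerance $\xi/(9m)$, we can find rationals $p_j$ such that the numbers $\alpha_j=1-g(p_j)$ satisfy

$$\sum_j\big|\alpha_j-aw_j/m\big|\le\xi. \tag{7}$$

Their sum $A$ is at most $10a$. Consequently,

$$A\le L^{-2}\le\Delta,\qquad A^2\le\varepsilon,\qquad10\eta\delta a=\varepsilon. \tag{8}$$

Fix $k_0$ with $\theta^{k_0}\le\eta$. A *record* is a triple $(t,z,\omega)$ consisting of a stage, a bit and a token of length $k_0$. Records are encoded as labels of a common length $b=\log_2 n+O(1)$.

**The main arm** is on side 0. At stage $t$ it stores a record $h_t=(t,z_t,\omega_t)$, where $\omega_0$ is a fixed word. At each stage $t\le n$ it draws the token $\omega_{t+1}$ and then makes a choice between the following moves.

- **Continue** to stage $t+1$ with either value of $z_{t+1}$ (only zero if $t=n$).
- **Exit** into its comparison chain, with label $h_t$ and flag $e=1$.

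On reaching stage $n+1$, it enters the chain with label $h_{n+1}$ and flag $e=0$. If its final label is $u$, the chain leads to the stream $F^0_{u,e}$.

**The arm of item $j$** is on side 1. Its first transition is a *trial*. With nominal probability $p_j$ the trial fails, and the arm is absorbed with zero reward. The smallest success probability available to nature is therefore $\alpha_j$.

After a success, the arm makes a choice among all records. We call the result $(t,z,\omega)$ its *claim*. The arm stores the bonus $c=\phi_j(t,z)$ and enters its comparison chain with the claim as its label. If its final label is $v$, the chain leads to the stream $F^1_{v,c}$.

A play passes through polynomially many nodes of choice trees, regardless of $M$. Choose $M$, logarithmic in the size of $\Phi$, so that the total probability of a slip is at most $\xi$. The preparation length $D$ is then polynomial and does not depend on $H$. Finally, put $H=\lceil(1+s)(D+2L)/\xi\rceil$.

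There are at most $9m+1$ arms, each of polynomial size. Both the instance and the rational number

$$\Gamma=G_0+\frac am\Big(\Delta\sum_jw_j+\delta w_\exists\Big)$$

can be computed in polynomial time.

In this instance, a trial stands for cashing an item. The tokens $\omega_t$ serve as time stamps, and the comparison chains penalize nature for a false claim about the stage of a successful trial.

### 5.3. A lower bound on the value

**Lemma 5.** $V\ge\Gamma+\delta a\,\mathrm{val}(\Phi)/m-3\varepsilon$.

**Proof.** Follow the strategy of Lemma 4(a). At stage $t$, before drawing $\omega_{t+1}$, run the trials of the items to be cashed, one at a time. If all fail, play the main arm through its token and its choice. Measure gains relative to $G_0-\xi$. The procedure ends in one of three ways.

*The main arm reaches stage $n+1$ without a success.* Complete its chain and play its stream. By Lemma 3(b), the gain is nonnegative.

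*The main arm exits before any success.* Do the same. Since $e=1$, the gain is at least $L^{-2}$.

*Item $j$ succeeds at stage $t$.* First complete its claim. Then play the main arm until it enters its chain. Run the two chains as in Lemma 2(b), and merge the two streams.

In this last case, if the claim equals $h_t$, then $c=\phi_j(t,z_t)$. Suppose instead that it differs from $h_t$. The main arm enters its chain with a record from stage $t$ or later. The initial labels can then agree only if the claim names a stage $t'>t$ and predicts $\omega_{t'}$. That token is drawn after the claim, so by (3) this has probability at most $\eta$. By Lemma 2(b), the final labels differ with probability at least $1-2\eta$.

Since $\phi_j\le2$, equation (5) shows that, whatever the claim, the expected gain is at least

$$y_j=\Delta+(1-2\eta)\,\delta\,\phi_j(t,z_t)\in[\Delta,1].$$

It remains to account for nature's freedom to raise the success probabilities. Consider a position with no success or exit so far. Let $A'$ be the sum of $\alpha_j$ over the untried items. Let $U'$ be the minimum, over continuations of the timing game under our strategy, of the sum of $\alpha_jy_j$ over those items. By (8), we have $U'\le A'\le L^{-2}\le\Delta$. We show by backward induction that the expected gain is at least $(1-A')U'$.

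If no item remains, then $U'=0$. At a choice of the main arm, exiting gives at least $L^{-2}\ge U'$. Continuing leaves $A'$ unchanged and does not lower $U'$.

At the trial of item $j$, put $A''=A'-\alpha_j$ and $U''=U'-\alpha_jy_j$. Nature uses a success probability $q\ge\alpha_j$. Since $y_j\ge\Delta\ge U''$, the expected gain is at least

$$
\begin{aligned}
qy_j+(1-q)(1-A'')U''&\ge\alpha_jy_j+(1-\alpha_j)(1-A'')U''\\
&\ge(1-A')U'.
\end{aligned}
$$

This completes the induction.

Let $U$ be the initial value of $U'$. Since $U\le A$, we obtain $V\ge G_0-\xi+U-A^2$. By (7) and Lemma 4(a),

$$U\ge\frac am\Big(\Delta\sum_jw_j+(1-2\eta)\,\delta\big(w_\exists+\mathrm{val}(\Phi)\big)\Big)-\xi.$$

As $w_\exists+\mathrm{val}(\Phi)\le5m$, the total error is at most $2\xi+A^2+10\eta\delta a\le3\varepsilon$. □

### 5.4. An upper bound for every policy

Fix a strategy $\mu$ for the universal player in $\Phi$. Nature leaves all tokens uniform and gives each trial success probability exactly $\alpha_j$.

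Say that the *current stage* is $t$ if nature has selected "continue" exactly $t$ times. Selections are made at the first roll of a choice. Hence $h_t$ is already determined when the current stage is $t$, and the main arm's choice at stage $t$ has not yet begun.

Until the first success or slip, nature treats each trial as the cashing of that item at the current stage. Call these trials *counted*, including the first successful one if no slip precedes it. During this time nature always selects "continue". It sets universal variables by $\mu$ and existential variables obediently.

If the first success belongs to item $j$ at current stage $t$, nature selects the claim $h_t$. If $t\le n$, it also selects "exit" at the main arm's choice at stage $t$. In the two chains it uses the rule of Lemma 2(a). If the main arm enters its chain before any success, that rule simply makes it lead. All other selections are arbitrary.

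The counted trials and the bits selected before the first success or slip form an initial part of a play of the timing game. Complete that play by cashing nothing further, with nature remaining obedient and following $\mu$. Let $z$ be the resulting random assignment.

Finally, say that the policy *stalls* if the first $2H$ periods contain neither a success nor the beginning of a choice.

**Lemma 6.** *For every policy $\Pi$, with probabilities taken under this strategy of nature,*

$$J(\Pi)\le\Gamma+\delta a\,\mathbb E[\mathrm{sat}(z)]/m-\tfrac15\,\mathbb P(\text{stall})+2\varepsilon.$$

**Proof.** Let $E$ be the event that there is a slip or that at least two trials succeed. Each trial occurs at most once and has conditional success probability $\alpha_j$. Thus $\mathbb P(E)\le\xi+A^2$.

Suppose that $E$ does not occur. If there is no success, the only stream that can be reached is the main arm's, with $e=0$. The reward is then at most $G_0+\xi$.

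If item $j$ is the only success and occurs at stage $t$, both arms are directed into their chains with label $h_t$. By Lemma 2(a), any streams reached belong to a pair with equal final labels and bonus $\phi_j(t,z_t)$. By Lemma 3(a), the reward is at most $G_0+\Delta+\delta\phi_j(t,z_t)+\xi$.

On $E$, the reward is at most one. If the policy stalls, the reward is at most $\beta^{2H}<1/5\le G_0-1/5$.

Write $\phi_j$ for the value at the stage of a counted trial. On every play, the reward is therefore at most

$$G_0+\xi+\sum_{j\text{ counted}}\mathbb 1\{j\text{ succeeds}\}(\Delta+\delta\phi_j)+\mathbb 1_E-\tfrac15\mathbb 1\{\text{stall}\}.$$

Whether a trial is counted, and its value $\phi_j$, are determined before its outcome. In expectation, we may thus replace its success indicator by $\alpha_j$. By (7) and Lemma 4(b),

$$\sum_{j\text{ counted}}\alpha_j(\Delta+\delta\phi_j)\le\frac am\Big(\Delta\sum_jw_j+\delta\big(w_\exists+\mathrm{sat}(z)\big)\Big)+\xi.$$

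Switching costs only lower the payoff, and $3\xi+A^2\le2\varepsilon$. The claim follows from (2). □

### 5.5. Proofs of the hardness results

**Proof of Theorem 2.** Apply the construction to a formula given by the Fact. If $\mathrm{val}(\Phi)=m$, Lemma 5 gives

$$V\ge\Gamma+\delta a-3\varepsilon.$$

If $\mathrm{val}(\Phi)\le(1-\gamma)m$, take $\mu$ optimal in Lemma 6. Since $\gamma\delta a=100\varepsilon$, we get

$$V\le\Gamma+\delta a-98\varepsilon.$$

An estimate within $\varepsilon$ distinguishes the two cases. In both cases, Lemma 5 gives $V\ge G_0-3\varepsilon\ge1/3$. □

Hardness of the value does not by itself exclude a good policy, because evaluating a policy may also be hard. We therefore arrange for an early decision of the policy to reveal the answer.

**Proof of Theorem 3.** Fix a language in PSPACE and an input. Apply the Fact to the language and to its complement, obtaining formulas $\Phi_1$ and $\Phi_0$ on disjoint variables. Repeat their clause lists so that each has the same number $m/2$ of clauses.

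Form $\Phi$ by placing a new existential variable $z_1$ before the two quantifier prefixes. Its clauses are $\neg z_1\vee C$ for each clause $C$ of $\Phi_1$, and $z_1\vee C$ for each clause $C$ of $\Phi_0$.

Call $z_1$ *correct* if it equals one for a member of the language and zero for a non-member. With the correct value, the existential player can satisfy every clause, so $\mathrm{val}(\Phi)=m$. The universal player has a strategy $\mu$ that ensures $\mathrm{sat}(z)\le(1-\gamma/2)m$ whenever $z_1$ is incorrect.

Run the assumed policy on the bandit instance for $\Phi$. By Lemmas 5 and 6,

$$\Gamma+\delta a-4\varepsilon\le J(\Pi)\le\Gamma+\delta a-50\varepsilon\,\mathbb P(z_1\text{ incorrect})-\tfrac15\,\mathbb P(\text{stall})+2\varepsilon.$$

Since $50\varepsilon\le1/5$, it follows that

$$\mathbb P(z_1\text{ incorrect})+\mathbb P(\text{stall})\le0.12.$$

Now simulate the policy with uniform token rolls, letting every trial fail. Stop when the main arm begins its first choice, or after $2H$ periods. Accept exactly when the arm of the request item of $z_1$ has been played. The simulation takes polynomial time and needs no knowledge of $\mu$.

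It can be coupled with the play of Lemma 6 so that the two agree unless a trial succeeds, which has probability at most $A<0.01$. If they agree and there is no stall, obedience implies that the simulation accepts exactly when $z_1=1$.

The error probability is thus at most $0.13$. Generating the rolls from fair bits adds an arbitrarily small error. Hence the language is in BPP. The reverse inclusion, BPP ⊆ PSPACE, is standard. □

**Corollary 1.** *For the first-order mean-semideviation, Theorems 1–3 hold for every fixed rational $\kappa\in(0,1]$, with constants $\delta$ and $\varepsilon$ that do not depend on $\kappa$.*

**Proof.** All these measures are efficiently computable and of class $(2,3/4)$. □

The size of the hard instances does depend on $\kappa$, since weaker risk aversion requires more rolls in each choice. For $N=2$, every random transition in the construction has two outcomes, and the envelope of a probability $p$ is the interval $p\pm\kappa p(1-p)$. The corollary therefore also applies to robust bandits with interval uncertainty.

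## 6. Conclusions

For every efficiently computable law-invariant coherent risk measure other than the expectation and the worst case, the nested risk-averse bandit problem has no polynomial-time approximation scheme unless P = PSPACE. Unless PSPACE = BPP, no polynomial-time refinement of RASI, or of any other heuristic, can reduce its worst-case loss below a fixed constant. Switching costs are not needed for either conclusion.

The cause is that a nested risk measure makes the order of information valuable. Two arms may have to be advanced in alternation for arbitrarily many rounds. The same mechanism lets a relatively tiny switching cost remove a fixed share of the value.

Three questions remain. First, our proofs do not cover the worst-case measure, under which nature controls tokens as well as choices. Second, the best ratio attainable in polynomial time is not determined here. Third, our instances have growing state spaces and discount factors approaching one. The latter is necessary, since for fixed $\beta$ and $s$ a bounded lookahead achieves any fixed additive accuracy. Our reduction does not address structured arms, such as those arising from Bayesian learning, where better guarantees may be possible.
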